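# Rounding fermionic embeddings beyond the classical threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Rubin relaxed quadratic programming over orthogonal and rotation matrices to the top eigenvalue of a fermionic Hamiltonian. The approximation ratio they proved, $\alpha_{\mathrm{SO}(n)}^2$ for positive semidefinite instances, concerns only the classical semidefinite relaxation. We show that for every $n\ge3$, one copy of a top eigenstate of their Hamiltonian can be rounded efficiently to a strictly larger ratio, with a gain independent of the number of variables. We also show that exceeding $\alpha_{\mathrm{SO}(n)}^2$ by any constant is NP-hard, which determines the classical threshold for rotations. For instances with arbitrary weights, we prove that the worst-case gap of the fermionic relaxation lies between $n$ and $(4+o(1))n$. The upper bound again comes with an efficient rounding procedure.

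## 1 Introduction

A quantum relaxation replaces a classical objective by a Hamiltonian whose spectrum bounds the optimum. Its usefulness depends on what can be recovered from a high-energy state. Entanglement may raise the energy without pointing to any good classical solution, and measurement discards much of the information that the state does hold.

Zhao and Rubin [1] constructed such a relaxation for the little noncommutative Grothendieck problem over $\mathrm O(n)$ and $\mathrm{SO}(n)$, which includes Procrustes analysis and group synchronization. Their evidence for the quality of quantum rounding was numerical. For the classical semidefinite program (SDP), they extended the analysis of Bandeira, Kennedy, and Singer [2] to rotations and obtained the ratio $\alpha_{\mathrm{SO}(n)}^2$. They asked whether the quantum relaxation has provable ratios exceeding the classical ones, and where the NP-hardness threshold lies. In this work we answer the first question for both groups and the second for rotations. We also find the order of the relaxation's worst-case gap.

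The closest earlier rounding guarantees are those of Fuller *et al.* [3] for Max-Cut. As we do, they assume access to a state of sufficiently high energy. Their ratios, $5/9$ and $5/8$, remain below that of the classical SDP. Their method of random local measurements comes from Lieb's product-state bound [4] and its proof by Bravyi *et al.* [5]. Applied directly here, it loses a factor $n^2$ in energy. We start from the same kind of measurement, but use the instance to process the outcomes.

Several other ingredients are borrowed. Measuring a random subset of vertices and conditioning on the outcomes is an idea of Brandão and Harrow [6]. Randomized and truncated Gaussian rounding appear in Refs. [7, 8]. Our hardness reduction is a matrix-valued version of that of Briët, Regev, and Saket [9], which follows Guruswami *et al.* [10]. The new ingredient that makes it sharp is a Gaussian width inequality for $\mathrm{SO}(n)$.

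Section 2 defines the problem and reviews known bounds, and Section 3 states our results. Section 4 analyzes the rounding algorithm, and Section 5 lists open questions. The appendices contain the remaining proofs.

## 2 Problem statement

Throughout, $n\ge3$ and $G$ is $\mathrm O(n)$ or $\mathrm{SO}(n)$. A bold letter such as $\mathbf X\in\mathbb R^{mn\times n}$ denotes a stack of $n\times n$ blocks $X_1,\dots,X_m$. We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$, and $\|\cdot\|$ is the operator norm. An instance is a symmetric matrix $C\in\mathbb R^{mn\times mn}$ with $n\times n$ blocks $C_{uv}$, and

$$f(\mathbf X)=\langle C,\mathbf X\mathbf X^{\mathsf T}\rangle,\qquad \mathrm{OPT}=\max_{\mathbf R\in G^m}f(\mathbf R).$$

Decompose an $n\times n$ matrix as $X=U\operatorname{diag}(s)V^{\mathsf T}$ with $U,V$ orthogonal and $UV^{\mathsf T}\in G$. For $\mathrm O(n)$, the $s_i$ are the singular values $\sigma_1\ge\dots\ge\sigma_n$. For $\mathrm{SO}(n)$, the last one is multiplied by the sign of $\det X$. Then

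$$h(X):=\max_{R\in G}\langle X,R\rangle=\sum_i s_i$$

is attained at $\mathcal P(X)=UV^{\mathsf T}$.

Let $Z$ be an $n\times n$ matrix of independent $\mathcal N(0,1/n)$ entries, and set $\alpha_G=\mathbb E\,h(Z)/n$. The sign of $\det Z$ is uniform and independent of the singular values, so

$$\alpha_{\mathrm O(n)}=\frac1n\,\mathbb E\sum_{i\le n}\sigma_i(Z),\qquad \alpha_{\mathrm{SO}(n)}=\frac1n\,\mathbb E\sum_{i\le n-1}\sigma_i(Z).$$

The classical SDP maximizes $\langle C,M\rangle$ subject to $M\succeq0$ and $M_{vv}=I$. For $C\succeq0$ it can be rounded with ratio $\alpha_G^2$, by [2, Theorem 4] and [1, Theorem F.2]. For example, $\alpha_{\mathrm{SO}(3)}^2\approx0.5476$. We know of no later improvement for $\mathrm{SO}(n)$ with $n\ge3$. The group $\mathrm{SO}(2)=\mathrm U(1)$ is exceptional, and its threshold is known to be $\pi/4$ [9, 11]. For indefinite $C$, the standard guarantees deteriorate as $1/\log m$ [12]. As in these works, we treat convex programs as solved exactly.

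The fermionic relaxation places Majorana operators $\gamma_1,\dots,\gamma_n,\widetilde\gamma_1,\dots,\widetilde\gamma_n$ on each vertex and sets $P_{ij}=\mathrm i\widetilde\gamma_i\gamma_j$. These are real Pauli operators on $n$ qubits. For $\mathrm{SO}(n)$, each vertex is restricted to the even sector $\prod_kP_{kk}=1$. The Hamiltonian and the *relaxed value* of a state are

$$H=\sum_{u\ne v}\sum_{i,j,k}[C_{uv}]_{ij}\,P_{ik}^{(u)}P_{jk}^{(v)},\qquad \operatorname{val}(\rho)=\operatorname{tr}C+\operatorname{tr}(H\rho).$$

We use two facts from [1, Appendix B].

* **(F1)** For every state of one vertex, the matrix of expectations of the $P_{ij}$ lies in $\operatorname{conv}G$. Every element of $G$ arises in this way.
* **(F2)** $(\sum_i c_iP_{ik})^2=|c|^2$ for all $c\in\mathbb R^n$ and all $k$.

By (F1), some product state has relaxed value $\mathrm{OPT}$. Hence a top eigenstate of $H$ has relaxed value at least $\mathrm{OPT}$. Given $\rho$, define $T\in\mathbb R^{mn\times mn}$ by

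$$T_{vv}=0,\qquad [T_{uv}]_{ij}=\sum_k\operatorname{tr}\big(P_{ik}^{(u)}P_{jk}^{(v)}\rho\big)\quad(u\ne v).$$

Then $\operatorname{tr}(H\rho)=\langle C,T\rangle$, and the quantum Gram matrix of Ref. [1] is $I+T/n$.

## 3 Summary of results

### 3.1 Quantum rounding

Any state whose relaxed value exceeds the classical guarantee can be rounded to a solution that exceeds it too.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $C\succeq0$ and $0<\delta\le1$. Given one copy of a state with $\operatorname{val}(\rho)\ge(\alpha_G^2+\delta)\mathrm{OPT}$, Algorithm 1 returns in polynomial time $\mathbf R\in G^m$ with*

$$\mathbb E f(\mathbf R)\ge\big(\alpha_G^2+c\,\delta^3n^{-5}\big)\,\mathrm{OPT}.$$

*In particular, a top eigenstate of $H$ yields the ratio $\alpha_G^2+\Omega(n^{-5})$, uniformly in $m$.*

The algorithm uses the following *permutation measurement* on a vertex. Choose a uniformly random permutation $\pi$ of $[n]$ and measure the commuting observables $P_{\pi(k)k}$, $k\in[n]$. Return the matrix $S$ that has these outcomes in positions $(\pi(k),k)$ and zeros elsewhere.

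Put $r=1$ for $\mathrm O(n)$ and $r=2$ for $\mathrm{SO}(n)$. Let $g(X)\ge0$ be the sum of the last $r$ values $s_i(X)$.

> **Algorithm 1.** Set $\theta=\delta/(8(n^2+1))$.
>
> 1. Apply independent permutation measurements to all vertices of $\rho$, obtaining $\mathbf S$. Set $R_v^{\mathrm q}=\mathcal P((C\mathbf S)_v)$.
> 2. Solve the SDP to obtain $M$. Sample $\mathbf Z$ with independent $\mathcal N(0,M/n)$ columns, and decompose $Z_v=U_v\operatorname{diag}(s(Z_v))V_v^{\mathsf T}$.
> 3. Set $R_v^{\mathrm c}=U_v\operatorname{diag}(I_{n-r},\xi_vI_r)V_v^{\mathsf T}$. Here $\xi_v=1$ if $g(Z_v)>\theta$, and otherwise $\xi_v$ is an independent uniform sign.
> 4. Return the better of $\mathbf R^{\mathrm q}$ and $\mathbf R^{\mathrm c}$.

The gain in Theorem 3.1 is small, but it requires no change to the Hamiltonian. With more qubits, the ratio approaches one.

**Corollary 3.2.** *Let $C\succeq0$. Replace each vertex by $\ell$ replicas, with block $C_{uv}/\ell^2$ between any replica of $u$ and any replica of $v$ (including $u=v$). One copy of a top eigenstate of the resulting Hamiltonian can be rounded efficiently with ratio $\ell/(\ell+n^2+1)$.*

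### 3.2 The classical threshold for rotations

**Theorem 3.3.** *Fix $n\ge3$ and $\varepsilon>0$, and let $G=\mathrm{SO}(n)$. Given a rational orthogonal projector $C$, it is NP-hard to distinguish $\mathrm{OPT}=mn$ from $\mathrm{OPT}\le(\alpha_{\mathrm{SO}(n)}+\varepsilon)^2mn$.*

Thus Theorem 3.1 exceeds every constant ratio that a polynomial-time classical algorithm can guarantee for rotations, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This includes any efficient rounding of the $\operatorname{conv}\mathrm{SO}(n)$ relaxation of Ref. [13], which has polynomial size for fixed $n$. Under the same assumption, rotations are strictly harder to approximate than orthogonal matrices, since $\alpha_{\mathrm{SO}(n)}<\alpha_{\mathrm O(n)}$. The proof is in Appendices B and C.

### 3.3 Arbitrary weights

Group synchronization gives instances with vanishing diagonal blocks, for which $C$ is indefinite.

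**Theorem 3.4.** *There are constants $\kappa_n\le n^2$, with $\kappa_n=(4+O(\sqrt{\log n/n}))\,n$, such that the following holds whenever all $C_{vv}=0$. From one copy of any state of nonnegative energy, a polynomial-time procedure returns $\mathbf R\in G^m$ with $\mathbb Ef(\mathbf R)\ge\operatorname{tr}(H\rho)/\kappa_n$. Consequently,*

$$\mathrm{OPT}\le\lambda_{\max}(H)\le\kappa_n\,\mathrm{OPT}.$$

*There is an instance with $\lambda_{\max}(H)=n\,\mathrm{OPT}>0$.*

The left inequality is the relaxation bound of Ref. [1]. By convex separation, the right inequality says that $I+T/\kappa_n$ is a mixture of feasible matrices $\mathbf R\mathbf R^{\mathsf T}$. So the quantum Gram matrix satisfies every valid linear constraint once its off-diagonal blocks are scaled by an absolute constant. The proof is in Appendix D.

## 4 Rounding algorithms

The two candidates in Algorithm 1 succeed in complementary regimes. The quantum candidate is accurate when $\operatorname{tr}C$ is small compared with $\mathrm{OPT}$. The classical candidate improves on $\alpha_G^2$ otherwise.

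**Lemma 4.1.** *If $C\succeq0$, then $\mathbb Ef(\mathbf R^{\mathrm q})\ge\operatorname{val}(\rho)-(n^2+1)\operatorname{tr}C$.*

**Lemma 4.2.** *Let $p_\theta=\Pr[g(Z)\le\theta]$. If $C\succeq0$, then*

$$\mathbb Ef(\mathbf R^{\mathrm c})\ge\alpha_G^2\,\mathrm{OPT}+\frac{p_\theta}{n}\,(\operatorname{tr}C-2\theta\,\mathrm{OPT}).$$

Appendix A shows that $p_\theta\ge c_0(n\theta)^2$ for $0<\theta\le1/n$, with an absolute constant $c_0>0$. We first deduce the results of Section 3.1.

*Proof (of Theorem 3.1).* If $\operatorname{tr}C\le4\theta\,\mathrm{OPT}$, Lemma 4.1 gives the ratio $\alpha_G^2+\delta/2$. Otherwise Lemma 4.2 gives the ratio $\alpha_G^2+2c_0n\theta^3$. Both gains are at least $c\delta^3n^{-5}$.

For a top eigenstate, take $\delta=1-\alpha_G^2$. This is bounded below uniformly in $n$, because $\alpha_G\le\alpha_{\mathrm O(n)}<1$ by Cauchy–Schwarz and $\alpha_{\mathrm O(n)}\to8/(3\pi)$ [2]. ∎

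*Proof (of Corollary 3.2).* The replicated matrix is positive semidefinite and has trace $\operatorname{tr}C/\ell$. Its objective on layers $\mathbf R^1,\dots,\mathbf R^\ell\in G^m$ is $f(\ell^{-1}\sum_j\mathbf R^j)$, so its optimum is at least $\mathrm{OPT}$. By Lemma 4.1 and convexity of $f$, the best layer produced by step 1 has expected value at least $\mathrm{OPT}-(n^2+1)\operatorname{tr}C/\ell$. Independent Haar-random matrices have expected value $\operatorname{tr}C$. Return the better solution, and average the two bounds with weights $\ell$ and $n^2+1$. ∎

### 4.1 Rounding the measurement outcomes

The outcome $S$ of a permutation measurement is a signed permutation matrix. Anticommutation of the Majorana operators gives

$$\operatorname{sgn}(\pi)\prod_kP_{\pi(k)k}=\prod_kP_{kk}.$$

Hence $\det S=1$ in the even sector, and $S\in G$ for both groups. Each entry is measured with probability $1/n$, so the POVM elements $E_S$ satisfy $\sum_SS_{ij}E_S=P_{ij}/n$. Measuring all vertices therefore gives

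$$\mathbb E\,\mathbf S\mathbf S^{\mathsf T}=I+T/n^2.\tag{1}$$

*Proof (of Lemma 4.1).* Let $Q_v$ be the matrix of expectations of the $P_{ij}^{(v)}$, conditioned on the outcomes at all other vertices. Then $Q_v\in\operatorname{conv}G$ by (F1), and $\mathbb E[S_v\mid(S_u)_{u\ne v}]=Q_v/n$. With Eq. (1), this gives

$$\mathbb E\,Q_vS_u^{\mathsf T}=T_{vu}/n\quad(u\ne v),\qquad \mathbb E\,Q_vS_v^{\mathsf T}=\mathbb E\,Q_vQ_v^{\mathsf T}/n\succeq0.$$

The matrix $R_v^{\mathrm q}$ maximizes $\langle(C\mathbf S)_v,\cdot\rangle$ over $\operatorname{conv}G$, and $C_{vv}\succeq0$. Thus

$$\mathbb E\langle C\mathbf S,\mathbf R^{\mathrm q}\rangle\ge\sum_{u,v}\langle C_{vu},\mathbb E\,Q_vS_u^{\mathsf T}\rangle\ge\langle C,T\rangle/n.$$

Expanding $f(\mathbf R^{\mathrm q}-n\mathbf S)\ge0$ and using Eq. (1), we obtain

$$\mathbb Ef(\mathbf R^{\mathrm q})\ge2n\,\mathbb E\langle C\mathbf S,\mathbf R^{\mathrm q}\rangle-n^2\,\mathbb Ef(\mathbf S)\ge\langle C,T\rangle-n^2\operatorname{tr}C.\qquad∎$$

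The matrices $Q_v$ appear only in the analysis, so the algorithm needs no tomography.

### 4.2 Rounding the classical SDP

The first part of the next lemma is the Rietz argument used in Refs. [1, 2]. The last part is needed in Appendix D.

**Lemma 4.3.** *Let $M\succeq0$ have $M_{vv}=I$, and let $\mathbf Z$ have independent $\mathcal N(0,M/n)$ columns. Let $F$ be a bounded matrix-valued function with $F(OZO^{\mathsf T})=OF(Z)O^{\mathsf T}$ almost surely for each $O\in\mathrm O(n)$. Put*

$$a=\mathbb E\langle F(Z),Z\rangle/n,\qquad b=\mathbb E\|F(Z)\|_F^2/n.$$

*Then $\mathbb E\,F(Z_u)F(Z_v)^{\mathsf T}=a^2M_{uv}+K_{uv}$, where $K\succeq0$ and $K_{vv}=(b-a^2)I$. If $F$ is odd, then also $K\preceq(b-a^2)\|M\|\,I$.*

*Proof.* Conjugation invariance gives $\mathbb EF(Z)Z^{\mathsf T}=aI$ and $\mathbb EF(Z)F(Z)^{\mathsf T}=bI$. Since $\mathbb E[Z_v\mid Z_u]=M_{vu}Z_u$, the residual $W_u=F(Z_u)-aZ_u$ satisfies $\mathbb EW_uZ_v^{\mathsf T}=0$. The first claims follow with $K=\mathbb E\,\mathbf W\mathbf W^{\mathsf T}$.

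For the last claim, factor $M_{uv}=X_uX_v^{\mathsf T}$ and write $Z_v=X_v\Gamma$, where $\Gamma$ has i.i.d. Gaussian entries. The projectors $\Pi_v=X_v^{\mathsf T}X_v\otimes I_n$ satisfy $\|\sum_v\Pi_v\|=\|M\|$. Let $\mathbb E_v$ denote conditional expectation given $Z_v$. On the Hermite polynomials of degree $j\ge1$, identified with symmetric tensors, it acts as $\Pi_v^{\otimes j}\preceq\Pi_v\otimes I^{\otimes(j-1)}$. Hence $\sum_v\mathbb E_v\preceq\|M\|$ on mean-zero functions.

If $\phi=\sum_v\phi_v(Z_v)$ has mean-zero summands, it follows that

$$\|\phi\|_2^2=\sum_v\langle\phi_v,\mathbb E_v\phi\rangle\le\Big(\sum_v\|\phi_v\|_2^2\Big)^{1/2}\|M\|^{1/2}\|\phi\|_2.$$

For odd $F$ and $x\in\mathbb R^{mn}$, apply this to $\phi_v=x_v^{\mathsf T}W_ve_k$ and sum over $k$. The result is $x^{\mathsf T}Kx\le(b-a^2)\|M\|\,|x|^2$. ∎

*Proof (of Lemma 4.2).* Given $\mathbf Z$, the matrices $R_v^{\mathrm c}\in G$ are independent with means $F(Z_v)$, where

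$$F(Z)=U\operatorname{diag}\big(I_{n-r},\mathbf 1_{g(Z)>\theta}I_r\big)V^{\mathsf T}.$$

For this function, $a=\alpha_G-\mathbb E[g\mathbf 1_{g\le\theta}]/n$ and $b=1-rp_\theta/n$. In particular, $a^2\ge\alpha_G^2-2\theta p_\theta/n$. Lemma 4.3 gives

$$\mathbb E\,\mathbf R^{\mathrm c}(\mathbf R^{\mathrm c})^{\mathsf T}=a^2M+K+(1-b)I.$$

Take the inner product with $C$, and use $\langle C,K\rangle\ge0$ and $\langle C,M\rangle\ge\mathrm{OPT}$. ∎

## 5 Discussion and future work

For rotations, $\alpha_{\mathrm{SO}(n)}^2$ is the exact classical threshold, and the fermionic relaxation can be rounded beyond it. Our guarantees concern rounding, and we do not claim that the required states can be prepared efficiently. In fact, Theorems 3.1 and 3.3 locate the threshold for that task as well. A product state of expected relaxed value at least $\alpha_{\mathrm{SO}(n)}^2\mathrm{OPT}$ can be prepared from the rounded SDP. Exceeding this fraction by a constant on all positive semidefinite instances, in polynomial time, would imply $\mathrm{NP}\subseteq\mathrm{BQP}$.

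Two quantitative questions remain. The exponent in the gain $n^{-5}$ has not been optimized, and joint measurements of several vertices may improve it. It is also open whether the worst-case gap in Theorem 3.4 is exactly $n$. That would make every quantum Gram matrix a mixture of feasible solutions.

## A Small singular values

Here we prove that $p_\theta\ge c_0(n\theta)^2$ for $0<\theta\le1/n$. By Refs. [14, 15], there are absolute constants $0<x_0\le1\le x_1$ such that the event

$$\Omega=\{x_0/n\le\sigma_n(Z)\le\sigma_{n-1}(Z)\le x_1/n\}$$

has probability at least $1/2$. The ordered values $\lambda_i=\sigma_i(Z)^2$ have the Wishart density, proportional to

$$\prod_i\lambda_i^{-1/2}e^{-n\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j).$$

For $\mathrm{SO}(n)$, apply the map $\lambda_{n-1}\mapsto\lambda_n+t(\lambda_{n-1}-\lambda_n)$ with $t=x_0n\theta/x_1^2\le1$. Its Jacobian is $t$. It multiplies the factor $\lambda_{n-1}-\lambda_n$ by $t$ and decreases no other factor. Hence the image of $\Omega$ has probability at least $t^2/2$. On this image, $\sigma_{n-1}-\sigma_n\le tx_1^2/(x_0n)=\theta$. Independently, $\det Z<0$ with probability $1/2$, and then $g(Z)=\sigma_{n-1}-\sigma_n$. Thus $p_\theta\ge t^2/4$.

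For $\mathrm O(n)$, apply $\lambda_n\mapsto t\lambda_n$ with $t=(n\theta/x_1)^2$. No factor of the density decreases, and $\sigma_n\le\theta$ on the image of $\Omega$. Thus $p_\theta\ge t/2$. ∎

## B NP-hardness for SO(n)

In this appendix and the next, $G=\mathrm{SO}(n)$ and $\alpha=\alpha_{\mathrm{SO}(n)}$.

A Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{ev}:[N]\to[N']$ for each endpoint $v$ of each edge $e$. A labeling $i:\mathcal V\to[N]$ satisfies $e=(v,w)$ if $\pi_{ev}(i(v))=\pi_{ew}(i(w))$.

**Theorem B.1** ([10], as stated in [9, Theorem 2.1]). *For all $\zeta,\gamma>0$, there are $N,N'$ depending on $(\zeta,\gamma)$, and $t$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges, even when:*

1. *for each $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$;*
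2. *every fiber of every $\pi_{ev}$ has at most $t$ elements;*
3. *every set of $d|\mathcal V|$ vertices spans at least $(d^2/2)|\mathcal E|$ edges.*

Let $\mathcal G\subset\mathrm{SO}(n)$ be the group of signed permutation matrices of determinant one. The reduction rests on the following estimate.

**Lemma B.2.** *Let $A_1,\dots,A_N\in\mathbb R^{n\times n}$, and put $b^2=\sum_i\|A_i\|_F^2$ and $\mu=\max_i\|A_i\|_F$. For independent uniform $g_i\in\mathcal G$,*

$$\mathbb E\,h\Big(\sum_ig_iA_i\Big)\le\sqrt n\,\alpha b+c_nb^{2/3}\mu^{1/3},$$

*where $c_n$ depends only on $n$.*

*Proof (of Theorem 3.3).* Introduce a variable for each $(v,g)\in\mathcal V\times\mathcal G^N$, so that $m=|\mathcal V||\mathcal G|^N$. Call a family of vectors or matrices $A_{v,i}$ *consistent* if

$$\sum_{i\in\pi_{ev}^{-1}(j)}A_{v,i}=\sum_{i\in\pi_{ew}^{-1}(j)}A_{w,i}\quad\text{for all }e=(v,w)\text{ and }j\in[N'].\tag{2}$$

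Let $C$ be the orthogonal projector onto the space of functions $(v,g)\mapsto\sum_ig_ia_{v,i}$, where $a_{v,i}\in\mathbb R^n$ is a consistent family. This matrix is rational and computable in polynomial time, and $f(\mathbf R)=\|C\mathbf R\|_F^2\le mn$.

If a labeling $i(v)$ satisfies all edges, the family $A_{v,i}=\mathbf 1_{i=i(v)}I$ is consistent. Then $R_{(v,g)}=g_{i(v)}$ satisfies $C\mathbf R=\mathbf R$, so $\mathrm{OPT}=mn$.

Conversely, suppose that $f(\mathbf R)>(\alpha+\varepsilon)^2mn$ for some feasible $\mathbf R$. Rescale $C\mathbf R$ to a matrix $\mathbf Y$ with $\|\mathbf Y\|_F^2=mn$. Then $\langle\mathbf R,\mathbf Y\rangle>(\alpha+\varepsilon)mn$, and $Y_{(v,g)}=\sum_ig_iA_{v,i}$ for a consistent family of matrices. Define $b_v$ and $\mu_v$ as in Lemma B.2, and let $\mathbb E_v$ now denote the average over $\mathcal V$. The $g_i$ are independent orthogonal matrices of mean zero, so $\mathbb E_vb_v^2=n$. Lemma B.2 and Hölder's inequality give

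$$(\alpha+\varepsilon)n<\mathbb E_{v,g}\,h(Y_{(v,g)})\le\alpha n+c_nn^{1/3}(\mathbb E_v\mu_v)^{1/3}.$$

Hence $\mathbb E_v\mu_v\ge3\beta$ for some $\beta=\beta(n,\varepsilon)>0$.

Let $\mathcal V_0=\{v:\mu_v\ge\beta,\ b_v\le n/\beta\}$. Vertices with $\mu_v<\beta$ contribute at most $\beta$ to $\mathbb E_v\mu_v$. Vertices with $b_v>n/\beta$ contribute at most $(\beta/n)\mathbb E_vb_v^2=\beta$. Since $\mu_v\le n/\beta$ on $\mathcal V_0$, this set has density at least $d=\beta^2/n$.

For $v\in\mathcal V_0$, define

$$L_v=\{i:\|A_{v,i}\|_F\ge\beta/2\},\qquad L_v'=\{i:\|A_{v,i}\|_F\ge\beta/(4t)\}.$$

With $\Lambda=4n^2/\beta^4$, we have $1\le|L_v|\le\Lambda$ and $|L_v'|\le4t^2\Lambda$. Choose $\zeta=d^2/(4\Lambda^2)$, which fixes $t$. Then choose $\gamma$ so that $\gamma(4t^2\Lambda)^2\le d^2/4$. These choices depend only on $n$ and $\varepsilon$. By properties 1 and 3 and a union bound, at least a fraction $d^2/4$ of the edges $e=(v,w)$ lie within $\mathcal V_0$ and have $\pi_{ev}$ injective on $L_v'$ and $\pi_{ew}$ injective on $L_w'$.

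On such an edge, pick $i$ with $\|A_{v,i}\|_F\ge\beta$ and put $j=\pi_{ev}(i)$. The other labels in this fiber lie outside $L_v'$, so the left side of Eq. (2) has norm at least $3\beta/4$. On the right side, labels outside $L_w'$ contribute at most $\beta/4$, and at most one label lies in $L_w'$. That label must therefore exist and belong to $L_w$. Independent uniform labels from the lists $L_v$ thus satisfy the edge with probability at least $\Lambda^{-2}$. Hence some labeling satisfies at least a fraction $\zeta$ of all edges, and Theorem B.1 completes the proof. ∎

*Proof (of Lemma B.2).* A uniform $g\in\mathcal G$ has the same first and second moments as $Z$. Indeed, negating two rows preserves $\mathcal G$, so the entries have mean zero. Entries in distinct rows are uncorrelated, because we may negate one of those rows together with a third row. This step uses $n\ge3$. Distinct entries of one row have product zero, and each entry has second moment $1/n$.

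The function $h$ is $\sqrt n$-Lipschitz. Its smoothing $h_\eta(X)=\mathbb Eh(X+\eta Z)$ therefore differs from $h$ by $O_n(\eta)$ and has third derivatives $O_n(\eta^{-2})$. Replace the $g_i$, one at a time, by independent copies $Z_i$ of $Z$. By Taylor's theorem, the expectation of $h_\eta$ changes in total by

$$O_n\Big(\eta^{-2}\sum_i\|A_i\|_F^3\Big)=O_n(\eta^{-2}b^2\mu).$$

Take $\eta=(b^2\mu)^{1/3}$. Finally, $\sum_iZ_iA_i$ has the law of $Z\Sigma^{1/2}$, where $\Sigma=\sum_iA_i^{\mathsf T}A_i$ has trace $b^2$. Theorem C.1 below bounds its expected value under $h$ by $\sqrt n\,\alpha b$. ∎

## C Gaussian width of the rotation group

**Theorem C.1.** *For every $\Sigma\succeq0$, we have $\mathbb E\,h(Z\Sigma^{1/2})\le\alpha\sqrt{n\operatorname{tr}\Sigma}$.*

For $\mathrm O(n)$, the analogous statement follows from concavity of the matrix square root [2]. That argument does not cover rotations, where the smallest singular value drops out of the expectation. We use instead a monotonicity property of Wishart eigenvectors.

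For $a\in(0,\infty)^n$, let $X$ have independent entries $X_{ij}\sim\mathcal N(0,a_i)$. Write $W=XX^{\mathsf T}=U\operatorname{diag}(\lambda)U^{\mathsf T}$ with $\lambda_1>\dots>\lambda_n$.

**Lemma C.2.** *Let $0\le c_1(\lambda)\le\dots\le c_n(\lambda)$ be measurable functions. If $a_1\ge a_2$, then*

$$\mathbb E\sum_ic_i(\lambda)U_{1i}^2\le\mathbb E\sum_ic_i(\lambda)U_{2i}^2.$$

*Proof (of Theorem C.1).* The function $h$ is invariant under transposition and under multiplication by rotations. By continuity, it therefore suffices to bound $w(a)=\mathbb Eh(X)$ for positive $a$. This function is smooth and symmetric, and we show that it is Schur-concave.

Suppose that $X=U\operatorname{diag}(s)V^{\mathsf T}$ has distinct singular values. Then $s_i+s_j>0$ for $i\ne j$. The values $s_1,\dots,s_{n-1}$ and $s_n=\det X/\prod_{i<n}s_i$ are smooth near $X$. Hence so is $h$, and its gradient is $\mathcal P$.

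In the direction $U\Delta V^{\mathsf T}$, the derivative of $\mathcal P$ has the form $UKV^{\mathsf T}$ with $K$ antisymmetric. Differentiating the symmetry of $\mathcal P(X)^{\mathsf T}X$ gives $K_{ij}=(\Delta_{ij}-\Delta_{ji})/(s_i+s_j)$. The second derivative of $h$ in this direction is therefore

$$\langle K,\Delta\rangle=\sum_{i<j}\frac{(\Delta_{ij}-\Delta_{ji})^2}{s_i+s_j}.$$

The coordinate $X_{kl}$ corresponds to $\Delta_{ij}=U_{ki}V_{lj}$. Summing over $l$ gives

$$\sum_l\partial_{kl}^2h(X)=\sum_i\widehat c_i\,U_{ki}^2,\qquad \widehat c_i=\sum_{j\ne i}\frac1{s_i+s_j}.$$

These coefficients are nondecreasing, since for $i<i'$,

$$\widehat c_{i'}-\widehat c_i=\sum_{j\ne i,i'}\Big(\frac1{s_{i'}+s_j}-\frac1{s_i+s_j}\Big)\ge0.$$

Matrices with a repeated singular value form a semialgebraic set of codimension two, so almost every coordinate line avoids them. Along such a line, $h$ is smooth and convex with bounded derivative. Gaussian integration by parts is thus valid, and it gives

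$$\frac{\partial w}{\partial a_k}=\frac1{2a_k}\,\mathbb E\sum_lX_{kl}\,\partial_{kl}h(X)=\frac12\,\mathbb E\sum_i\widehat c_i\,U_{ki}^2.$$

Given $W$, the sign of $\det X$ is uniform. Averaging $\widehat c_i$ over this sign gives functions $c_i(\lambda)$ as in Lemma C.2. Hence $(a_1-a_2)(\partial_1w-\partial_2w)\le0$, which is the Schur–Ostrowski criterion. With $\bar a=\sum_ia_i/n$, we conclude that

$$w(a)\le w(\bar a,\dots,\bar a)=\sqrt{n\bar a}\;n\alpha.$$

Taking $a$ to be the eigenvalues of $\Sigma/n$ proves the theorem. ∎

*Proof (of Lemma C.2).* Let $\mu$ be the spectrum of $W$ with its first row and column deleted. Let $W'$ be $W$ with its first two rows and columns deleted, and let $\nu$ be its spectrum. Almost surely the spectra interlace strictly, with $\lambda_j>\mu_j>\lambda_{j+1}$ and $\mu_j>\nu_j>\mu_{j+1}$.

*Step 1: monotonicity in $\mu$.* Cramer's rule for the resolvent gives

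$$U_{1i}^2=\frac{\prod_j(\lambda_i-\mu_j)}{\prod_{j\ne i}(\lambda_i-\lambda_j)}.$$

Thus $\Phi=\sum_ic_iU_{1i}^2$ is a function of $(\lambda,\mu)$. Since $\sum_iU_{1i}^2=1$ identically,

$$\frac{\partial\Phi}{\partial\mu_j}=\sum_i\frac{(c_i-c_j)\,U_{1i}^2}{\mu_j-\lambda_i}.$$

Every term is nonnegative, by interlacing and the ordering of the $c_i$. So $\Phi$ is increasing in each $\mu_j$.

*Step 2: the conditional law of $\mu$.* For an orthogonally invariant symmetric matrix with spectrum $\lambda$, the spectrum of a principal submatrix of size one less has the Dixon–Anderson density [16]

$$\text{const}\cdot\prod_{i<j}(\mu_i-\mu_j)\prod_{i,j}|\lambda_i-\mu_j|^{-1/2}$$

on the interlacing region. The constant depends only on the dimension. When all $a_i=1$, this formula applies to both steps $\lambda\to\mu\to\nu$. In that case, given $(\lambda,\mu,\nu)$, the matrix $W'$ is uniform on its orthogonal conjugacy class.

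For general $a$, the law of $W$ is reweighted by $\exp(-\frac12\sum_i(a_i^{-1}-1)W_{ii})$. Here $W_{11}=\sum\lambda_i-\sum\mu_j$ and $W_{22}=\sum\mu_j-\sum\nu_k$. The remaining diagonal entries belong to $W'$, and averaging their contribution gives a function of $\nu$ alone. Given $(\lambda,\nu)$, the density of $\mu$ is therefore proportional to

$$e^{-\tau\sum_j\mu_j}\prod_{i<j}(\mu_i-\mu_j)\prod_j\psi(\mu_j),\qquad \tau=\tfrac12(a_2^{-1}-a_1^{-1})\ge0.\tag{3}$$

Its support is a product of intervals, and $\psi(x)=\prod_i|x-\lambda_i|^{-1/2}\prod_k|x-\nu_k|^{-1/2}$ does not depend on $a$.

*Step 3: positive association.* The logarithm of the density (3) has mixed second derivatives $(\mu_i-\mu_j)^{-2}>0$. By the continuous FKG inequality [17], increasing functions have nonnegative covariance under any such log-supermodular density on a box. Write $\mathbb E_\tau$ for expectation under (3), for any real $\tau$. Step 1 then gives

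$$\frac{d}{d\tau}\mathbb E_\tau\Phi=-\operatorname{Cov}_\tau\Big(\Phi,\sum_j\mu_j\Big)\le0.$$

Hence $\mathbb E_\tau\Phi\le\mathbb E_{-\tau}\Phi$ for $\tau\ge0$. Exchanging the first two coordinates of $W$ preserves $(\lambda,\nu)$, replaces $\tau$ by $-\tau$, and replaces $\Phi$ by $\sum_ic_iU_{2i}^2$. Averaging over $(\lambda,\nu)$ proves the lemma. ∎

## D The relaxation gap for arbitrary weights

Assume that all $C_{vv}=0$. Then $f$ is affine in each block. Replacing $X_v$ by $\mathcal P((C\mathbf X)_v)$, one vertex at a time, turns any point of $(\operatorname{conv}G)^m$ into a feasible point without decreasing $f$. It is therefore enough to round into $(\operatorname{conv}G)^m$.

We also use that

$$\|X\|\le1-2/n\quad\Longrightarrow\quad X\in\operatorname{conv}G.\tag{4}$$

To see this for rotations, let $O$ be orthogonal. If $\det O=-1$, the rotations $O(I-2e_ie_i^{\mathsf T})$ average to $(1-2/n)O$. If $\det O=1$, use $0\in\operatorname{conv}G$. The operator-norm unit ball is $\operatorname{conv}\mathrm O(n)$, so Eq. (4) follows.

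Put $p=1/n$, $q=1-p$, and $L=1+qn/p=n^2-n+1$. Define

$$\mathrm{SDP}_L=\max\{\langle C,M\rangle:\ 0\preceq M\preceq LI,\ M_{vv}\preceq I\ \text{for all }v\}\ge0.$$

This quantity controls the energy that a partial measurement fails to recover. The bound on $\|M\|$ allows it to be rounded classically with only a constant loss.

**Lemma D.1.** *From one copy of $\rho$, one can efficiently find a solution of expected value at least $q^2\operatorname{tr}(H\rho)-(n-1)\,\mathrm{SDP}_L$.*

**Lemma D.2.** *A classical polynomial-time algorithm finds a solution of expected value at least $\mathrm{SDP}_L/\omega_n$, where*

$$\omega_n=\frac{(2+4\sqrt{\ln n/n})^2}{(1-2/n)^2(1-2/n^2)}.$$

*Proof (of Theorem 3.4).* Let $y$ be the expected value of the better of these two solutions. The lemmas give $q^2\operatorname{tr}(H\rho)\le(1+(n-1)\omega_n)\,y$. Alternatively, measuring every vertex gives expected value $\operatorname{tr}(H\rho)/n^2$ by Eq. (1). We may therefore take

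$$\kappa_n=\min\big\{n^2,\ (1+(n-1)\omega_n)/q^2\big\}.$$

For the lower bound, let $m=2$ and $C_{12}=C_{21}=I$. Then $\mathrm{OPT}=2n$ and $H=2\sum_{i,k}P_{ik}\otimes P_{ik}$. Each $P_{ik}$ is a real symmetric involution, also on the even sector. The standard maximally entangled state thus has eigenvalue one for every $P_{ik}\otimes P_{ik}$, and $\lambda_{\max}(H)=2n^2$. ∎

*Proof (of Lemma D.1).* The program defining $\mathrm{SDP}_L$ is strictly feasible. By duality, we can compute $B,D,N\succeq0$, with $D$ block diagonal, such that

$$C=B+D-N,\qquad \operatorname{tr}D+L\operatorname{tr}B=\mathrm{SDP}_L.$$

Since $\operatorname{tr}C=0$, we have $\operatorname{tr}N=\operatorname{tr}B+\operatorname{tr}D$.

Apply the permutation measurement to each vertex independently with probability $p$. Set $Y_v=(qn/p)S_v$ at measured vertices and $Y_v=0$ elsewhere. Return the maximizer over $(\operatorname{conv}G)^m$ of the concave function

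$$\varphi(\mathbf X)=2\langle B\mathbf Y,\mathbf X\rangle-\langle B\mathbf Y,\mathbf Y\rangle-\langle N\mathbf X,\mathbf X\rangle.$$

The ellipsoid method does this in polynomial time, because $\mathcal P$ solves linear optimization over $\operatorname{conv}G$. Moreover,

$$f(\mathbf X)-\varphi(\mathbf X)=\langle B(\mathbf X-\mathbf Y),\mathbf X-\mathbf Y\rangle+\langle D\mathbf X,\mathbf X\rangle\ge0.$$

It remains to exhibit a feasible point at which $\varphi$ is large in expectation.

Set $Q_v=0$ at measured vertices. Elsewhere, let $Q_v$ be the matrix of expectations of the $P_{ij}^{(v)}$ in the conditional state. Then $\mathbf Q\in(\operatorname{conv}G)^m$ by (F1). The POVM identity in Section 4.1 gives

$$\mathbb E\,\mathbf Y\mathbf Q^{\mathsf T}=q^2T,\qquad \mathbb E\,\mathbf Y\mathbf Y^{\mathsf T}=q^2T+\frac{q^2n^2}{p}I.$$

For $x\in\mathbb R^{mn}$, let $A_k=\sum_{v,i}x_{v,i}P_{ik}^{(v)}$, with the sum restricted to unmeasured vertices. In the conditional state,

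$$x^{\mathsf T}\mathbf Q\mathbf Q^{\mathsf T}x=\sum_k\langle A_k\rangle^2\le\sum_k\langle A_k^2\rangle.$$

Average over the outcomes and then over the measured set. By (F2), this gives $\mathbb E\,\mathbf Q\mathbf Q^{\mathsf T}\preceq q^2T+qnI$. Since $\langle D,T\rangle=0$, we conclude that

$$\begin{aligned}\mathbb E\,\varphi(\mathbf Q)&\ge q^2\langle B-N,T\rangle-\frac{q^2n^2}{p}\operatorname{tr}B-qn\operatorname{tr}N\\&=q^2\operatorname{tr}(H\rho)-(n-1)(\operatorname{tr}D+L\operatorname{tr}B).\qquad∎\end{aligned}$$

*Proof (of Lemma D.2).* Take an optimizer for $\mathrm{SDP}_L$ and raise its diagonal blocks to $I$. The resulting matrix $M\succeq0$ has the same objective value and satisfies $\|M\|\le L+1$.

Put $t=2+4\sqrt{\ln n/n}$, and apply Lemma 4.3 to the odd function $F(Z)=Z\,\mathbf 1_{\|Z\|\le t}$. Here $a=b=1-\eta$, where $\eta=\mathbb E[\|Z\|_F^2\mathbf 1_{\|Z\|>t}]/n$. We have $\mathbb E\|Z\|_F^4=n^2+2$ and $\Pr[\|Z\|>2+x]\le e^{-nx^2/2}$ [18]. Cauchy–Schwarz then gives $\eta\le\sqrt{1+2/n^2}\;n^{-4}$, so $(L+3)\eta\le2/n^2$.

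By Lemma 4.3, $0\preceq K\preceq\eta(L+1)I$. Hence $I-K/(\eta(L+1))$ is feasible for $\mathrm{SDP}_L$. Since $\operatorname{tr}C=0$, this implies $\langle C,K\rangle\ge-\eta(L+1)\,\mathrm{SDP}_L$. Therefore

$$\mathbb Ef\big(F(Z_1),\dots,F(Z_m)\big)\ge\big((1-\eta)^2-\eta(L+1)\big)\mathrm{SDP}_L\ge(1-2/n^2)\,\mathrm{SDP}_L.$$

By Eq. (4), the matrices $X_v=(1-2/n)F(Z_v)/t$ lie in $\operatorname{conv}G$. Their expected objective value is at least $\mathrm{SDP}_L/\omega_n$. ∎
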